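# The Price of Prototype Consensus: Sharp Approximation Factors for Aggregating Optimal Local Prototypes

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated methods such as FedPAC compress each client's features into prototypes and ask a server to merge them into $K$ global prototypes. We study how good the result can be when the features are fixed and each client exactly minimizes a squared-distance transport objective, with a KL balance penalty and no entropic term. Each client sends $M$ prototypes, where $M$ is a prescribed multiple of $K$. For $M=K^{1+o(1)}$ and every penalty strength, the best worst-case approximation factor tends to exactly $5$ as $K\to\infty$. The lower bound holds for every randomized server, even one that knows the cluster masses and variances and outputs $O(K)$ prototypes. No prescribed $M$ brings the limiting factor below $3$. Without the penalty, and with $M$ superpolynomial in $K$, reclustering the local prototypes has limiting factor exactly $2+\sqrt2$. In that regime a sampling rule with $O_\delta(K)$ outputs attains $3+\delta$, which is optimal up to $\delta$.

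## 1 INTRODUCTION

Federated unsupervised learning seeks a common representation of data that remain on separate clients. Prototypes are a convenient way to coordinate the clients, since a few vectors can describe a large dataset. In FedPAC (Anonymous, n.d.), clients fit prototypes using a semi-relaxed optimal transport assignment, and the server treats the uploaded prototypes as a dataset to be clustered again. The convergence analysis of FedPAC assumes that the gradient of this surrogate problem is close to the true gradient. It leaves open how well the surrogate, or any other use of the uploaded prototypes, represents the underlying data.

Two improvements suggest themselves. The first is **better aggregation**: the server could use cluster masses and variances, randomize, or keep more global prototypes. The second is **over-clustering**: clients could send many more than $K$ prototypes. Classical composition theorems show that reclustering loses at most a constant factor, but they do not say what either change can gain.

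We answer this question for the prototype step in isolation, with fixed features and exact local optimization. The main tool is a family of datasets that produce identical messages but need different global prototypes. Each client is perfectly balanced over its local prototypes and over a planted global solution. The obstruction therefore needs no imbalance in cluster proportions and cannot be removed by tuning the balance penalty.

Our contributions are as follows, with factors taken as $K\to\infty$. (1) With $K^{1+o(1)}$ prototypes per client, no server beats the factor $5$ attained by reclustering. (2) With any prescribed number of prototypes, reclustering loses at least $2+\sqrt2$ and every server with $O(K)$ outputs loses at least $3$. (3) For the unpenalized objective and superpolynomially many local prototypes, both of these bounds are tight. The second is matched by a new rule that outputs a constant multiple of $K$ prototypes.

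**Table 1:** Limiting worst-case factors without the balance penalty. In the last row, $K\to\infty$ first and then $\lambda\to\infty$. All lower bounds, and the upper bound $5$, hold for every penalty strength.

| Server | $M=K^{1+o(1)}$ | $M=K^{\omega(1)}$ |
|---|---|---|
| Reclustering, $K$ outputs | $5$ | $2+\sqrt2$ |
| Best rule, $K$ outputs | $5$ | between $3$ and $2+\sqrt2$ |
| Best rule, $\lambda K$ outputs | $5$ | $3$ |

## 2 RELATED WORK

### 2.1 Prototypes in Federated Learning

Balanced assignment to prototypes underlies SwAV (Caron et al., 2020). Orchestra (Lubana et al., 2022) clusters on the clients and again on the server, and FedPAC relaxes the client-side balance constraint to a KL penalty. Dennis et al. (2021) recover a global clustering from local centers under separation assumptions. Our question concerns the worst case without separation.

### 2.2 Two-Level Clustering

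Guha et al. (2003) proved that clustering weighted local centers gives a constant-factor approximation for $k$-median. For $k$-means, Ailon et al. (2009) obtained $2\alpha+4\beta(\alpha+1)$ from an $\alpha$-approximate first stage and a $\beta$-approximate second stage. The centroid identity sharpens such bounds. It gives, for example, essentially $1+4\beta$ for fair clustering (Song et al., 2025). Our upper bound of $5$ is this standard calculation with the penalty carried along. To our knowledge, the matching lower bound for arbitrary servers and the sharp constants under over-clustering are new.

Cheng et al. (2026) obtain a factor $3+\epsilon$ for fair $k$-means, with a matching hardness result. That lower bound is computational, whereas ours concerns missing information. We borrow the use of regular simplices to certify optimal clusterings from the hardness proof of Awasthi et al. (2015).

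### 2.3 Coresets and Sampling

Other messages can give $1+\epsilon$ approximations. Distributed coresets do so (Balcan et al., 2013; Cohen-Addad et al., 2026). So do the optimal $m$-means centers for a data-dependent choice of $m\le K^{O(1/\epsilon^2)}$ (Barger & Feldman, 2015, building on Feldman et al., 2013). Our results show that this dependence on the data is essential, and quantify the loss without it. Our upper bounds use their idea of finding a scale at which the clustering cost is stable, together with Maurey's empirical method (Pisier, 1981) and squared-distance sampling (Arthur & Vassilvitskii, 2007; Aggarwal et al., 2009).

## 3 PRELIMINARIES

Client $n$ has weight $w_n$, with $\sum_nw_n=1$, and a finitely supported distribution $\mathcal D_n$ of features in a Euclidean space of arbitrary dimension. For a list of prototypes $P=(p_1,\dots,p_m)$, define

$$
F_n(P)=\min_Y\Big\{\mathbb E_{x\sim\mathcal D_n}|x-p_Y|^2+\mu\,\mathrm{KL}\big(\mathrm{law}(Y)\,\|\,\mathrm{unif}[m]\big)\Big\},
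\qquad F=\sum_nw_nF_n. \tag{1}
$$

The minimum is over randomized assignments $Y\in[m]$ of $x$. We allow $\mu\in[0,\infty]$, where $\mu=\infty$ requires $Y$ to be uniform. For unit vectors, (1) is the semi-relaxed transport problem in Equation 2 of FedPAC without its entropic term, up to an additive constant and a rescaling. Prototypes are unconstrained here, and Appendix A treats normalized ones.

Let $F^\star$ be the minimum of $F$ over lists of length $K$. We write

$$\mathrm{cost}(P)=\sum_nw_n\,\mathbb E_{x\sim\mathcal D_n}\,\mathrm{dist}(x,P)^2 .$$

Always $\mathrm{cost}(P)\le F(P)$, with equality when $\mu=0$. We state lower bounds for $\mathrm{cost}$, so they also apply to $F$.

Fix $M=\kappa K$ for an integer $\kappa\ge1$. Each client minimizes $F_n$ over lists of length $M$. Its message is the unordered collection of its prototypes, each with the mass and variance of its assigned data. Every prototype of positive mass is the mean of those data. An **aggregation rule** is any possibly randomized map from the messages to a list of prototypes. Its running time is unrestricted.

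## 4 METHOD

### 4.1 Overview

In the hard instance, a local prototype encodes a word, with one unit vector for each letter. A data point is obtained, up to a small correction, by halving one letter. Erasing that letter completely gives a good global prototype, at squared distance about $1/4$ from the point.

Only letters in a small hidden set $T$ of positions are ever halved, and the correction makes the messages independent of $T$. A server with $O(K)$ prototypes must give up about one letter per word, and it cannot tell which one. It pays about $1$ for the letter it gives up and $1/4$ for the halved letter, five times the cost of the hidden solution.

### 4.2 Client-Side Construction

Fix an integer $\lambda\ge1$ and $\eta\in(0,1/10]$ with $1/\eta$ an integer. Put

$$J=\eta^{-2},\qquad B=4\eta^{-2},\qquad C=(4B+1)^9,\qquad d=6\lambda JC/\eta .$$

The other parameters are $q\in\{dJ,d\kappa J\}$, $t\in[1/2,1)$, $b\in[0,0.6]$ and $\theta\in[0,\eta]$. We require $K\ge q^d$. The theorems use three settings.

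| Setting | $q$ | $t$ | $b$ | $\theta$ | Resulting factor |
|---|---|---|---|---|---|
| I | $d\kappa J$ | $1/2$ | $0$ | $0$ | $5$ |
| II | $dJ$ | $1/2$ | $1/4+\eta$ | $0$ | $3$ |
| III | $dJ$ | $1/\sqrt2$ | $1/2+\eta$ | $\eta$ | $2+\sqrt2$ |

**Cells and groups.** There are $d$ equally weighted clients, numbered from $0$. A *cell* is a triple $\omega=(\gamma,a,h)$, where $\gamma$ indexes a copy of the construction, $a\in\mathbb Z_q^d$ is a word, and the integer $h$ satisfies

$$0\le h<d\kappa J,\qquad h\equiv a_1+\dots+a_d\pmod q .$$

The cell belongs to client $\lfloor h/(\kappa J)\rfloor$ and to the *group* $G(\omega)=(\gamma,a_2,\dots,a_d,h\bmod J)$. Since $J$ divides $q$, the group is determined by $(\gamma,a)$. Each group contains $q/J$ words and exactly $\kappa$ cells of every client. Within a copy, each word occurs in $d\kappa J/q$ cells.

A copy has $K_0=Jq^{d-1}$ groups. Keep $\lfloor K/K_0\rfloor$ complete copies and $K\bmod K_0$ groups of one more copy. There are then $K$ groups, and every client has $M$ cells. The incomplete copy contains at most a fraction $K_0/K\le J/q\le\eta$ of the cells.

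**Features.** Take mutually orthonormal vectors $e^\gamma_{i,s}$ (for $i\in[d]$, $s\in\mathbb Z_q$), $f_\omega$ and $g_G$. Define

$$u(\gamma,a)=\sum_{i=1}^de^\gamma_{i,a_i},\qquad p_\omega=u(\gamma,a)+\sqrt b\,f_\omega+\theta\,g_{G(\omega)} .$$

For a hidden set $T\subset[d]$ of size $J$, cell $\omega$ contains the $J$ points

$$x_{\omega,j}=p_\omega-t\,e^\gamma_{j,a_j}+\frac tJ\sum_{i\in T}e^\gamma_{i,a_i},\qquad j\in T. \tag{2}$$

Each client is uniform on its $MJ$ points. The mean of cell $\omega$ is $p_\omega$ and its variance is $t^2(1-1/J)$.

All points have squared norm $d+b+\theta^2+t^2(1-1/J)$. Rescaling the features only rescales $\mu$, and our lower bounds hold for every $\mu$. We may therefore normalize the features at the end.

### 4.3 Server-Side Aggregation

**Reclustering.** Let $\widehat F$ be the objective (1) with each $\mathcal D_n$ replaced by the weighted prototypes of client $n$. Reclustering returns a list $\widehat P$ of length $K$ that minimizes $\widehat F$.

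**Denoising and sampling.** This rule is for $\mu=0$. It has an integer parameter $\ell\ge2$ and a parameter $\epsilon\in(0,1]$. Let $p$ be a random local prototype, drawn according to client weights and cluster masses.

1. For $i=1,\dots,\ell$, compute an optimal $K^i$-means solution for $p$, with cost $S_i$. The first of these is $\widehat P$.
2. Choose $i<\ell$ minimizing $S_i-S_{i+1}$. Let $\bar p$ be the center nearest to $p$ in the $i$-th solution.
3. Put $Z=\mathbb E\,\mathrm{dist}(\bar p,\widehat P)^2$. Draw $\Lambda=\lceil288\epsilon^{-4}\rceil K$ independent samples from the law of $\bar p$ reweighted by $\mathrm{dist}(\bar p,\widehat P)^2/Z$. Draw none if $Z=0$.
4. Return $\widehat P$ together with the samples.

## 5 APPROXIMATION ANALYSIS

We state three theorems here and prove them in Appendix B. In the lower bounds, $\delta\in(0,1)$ and the integer $\lambda\ge1$ are arbitrary, and $d=O(\lambda\delta^{-21})$ depends only on them. Every hard instance has $d$ equally weighted clients, unit-norm features, unique local minimizers up to order, and $F^\star>0$.

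**Theorem 1** (Exact Factor for Small Summaries). *Let $\mu\in[0,\infty]$.*

*(a) Reclustering satisfies $F(\widehat P)\le5F^\star$ on every instance.*

*(b) Suppose $K\ge(d^2\kappa)^d$. For every aggregation rule returning a list $P$ of at most $\lambda K$ prototypes, some instance has*

$$\mathbb E\,\mathrm{cost}(P)\ge(5-\delta)F^\star .$$

The condition in (b) holds for all large $K$ when $M=K^{1+o(1)}$. This includes $M=K$, the choice made in FedPAC. In this regime, no change to the server's transport constraints or regularizers improves the limiting factor.

**Theorem 2** (Reclustering under Over-Clustering).

*(a) Let $\ell\ge2$ be an integer. Put $\Delta=0$ if $\mu=0$ and $M\ge K^\ell$, and put $\Delta=\mu\log\frac{M}{M-K^\ell}$ if $0<\mu<\infty$ and $M>K^\ell$. In either case,*

$$F(\widehat P)\le\Big(2+\sqrt{2+\tfrac1{\ell-1}}\Big)F^\star+3\Delta .$$

*(b) Suppose $K\ge d^{2d}$. For every $\kappa$ and $\mu$, there is an instance on which the reclustering solution is unique up to order and*

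$$\mathrm{cost}(\widehat P)\ge(2+\sqrt2-\delta)F^\star .$$

*For $\mu=0$, this also holds for reclustering into $\lambda K$ prototypes.*

Without the penalty, $K^2$ local prototypes thus reduce the guarantee from $5$ to $2+\sqrt3\approx3.73$. No number of them reduces the limiting factor below $2+\sqrt2\approx3.41$.

**Theorem 3** (Optimal Aggregation under Over-Clustering).

*(a) If $\mu=0$ and $M\ge K^\ell$, denoising and sampling returns a list $P$ of $O(K/\epsilon^4)$ prototypes with*

$$\mathbb E\,\mathrm{cost}(P)\le\Big[1+\epsilon+(1+2\epsilon)^2\Big(\sqrt2+\tfrac2{\sqrt{\ell-1}}\Big)^2\Big]F^\star .$$

*(b) Suppose $K\ge d^{2d}$. For every $\kappa$, every $\mu$, and every rule returning at most $\lambda K$ prototypes, some instance has $\mathbb E\,\mathrm{cost}(P)\ge(3-\delta)F^\star$.*

Suitable choices $\epsilon=\Theta(\delta)$ and $\ell=\Theta(\delta^{-2})$ give $3+\delta$ in (a). Reclustering is therefore asymptotically optimal for small summaries. For large summaries it is strictly worse than sampling, even when both rules have the same sufficiently large output budget $\lambda K$.

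## 6 CONCLUSION

We have determined how much is lost by aggregating a prescribed number of exactly optimized local prototypes in two regimes. The limiting factor is $5$ for nearly linear summaries. For superpolynomial summaries and no penalty, it is $2+\sqrt2$ for reclustering and $3$ for the best server allowed a large constant multiple of $K$ outputs. The exact factors for $M=K^c$ with fixed $c>1$ remain open, as does the best factor with exactly $K$ outputs under over-clustering.

## A DISCUSSION

**Scope.** Our model idealizes FedPAC, which also trains an encoder, uses smoothed assignments in a cross-entropy loss, and takes finitely many local steps from the broadcast prototypes. Such steps can reveal information that exact minimizers do not, and our lower bounds do not cover them. The bounds do cover any number of rounds of exact local minimization on fixed features, since every round repeats the same messages. The required $K$ is very large, so the constants are limits on uniform guarantees and not predictions for a benchmark.

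**Normalized prototypes.** Theorems 1(b) and 3(b) remain true when all prototypes must lie on the same sphere as the features. Let $R\ge\sqrt d$ be its radius before rescaling.

A set $A$ of one client's points costs at least $2|A|R^2-2R\,|\sum_{x\in A}x|$, with equality at its normalized mean. The distances in the proof of Lemma 2 give

$$\Big|\sum_{x\in A}x\Big|\le\phi(|A|),\qquad\phi(s)=\sqrt{s^2(R^2-t^2)+st^2},$$

with equality exactly when $A$ lies within a cell. Since $\phi$ is strictly concave on $[0,\infty)$, the cells are the unique optimal partition into $M$ parts. The messages are thus still independent of $T$.

Each prototype $c$ in Lemma 3 satisfies $R^2-3\le|c|^2\le R^2$. In a complete copy this holds because $x-c\perp c$ for its assigned points $x$. For a group mean it follows from the variance identity. Moving $c$ to the sphere displaces it by at most $3/\sqrt d\le\eta$, so Lemma 3 changes by $O(\eta)$. Lemma 5 is unchanged.

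**Approximate solvers.** The construction also gives the exact constant in the classical composition theorem when the first stage reports means.

**Corollary 1** (Approximate Solvers). *Let $M=K$ and $\alpha,\beta\ge1$. Suppose each client reports the means of an assignment whose objective is within a factor $\alpha$ of its optimum, and the server returns a $\beta$-approximate minimizer $P$ of $\widehat F$. Then*

$$F(P)\le\big(\alpha+\beta(1+\sqrt\alpha)^2\big)F^\star .$$

*For each $\mu$, no smaller constant holds for all $K$ and all such solutions.*

## B PROOF OF THEOREMS

### B.1 Properties of the Construction

**Lemma 1** (Clustering Simplices). *Suppose $n$ points have pairwise squared distances at least $2\rho>0$. Every randomized assignment to $m$ prototypes has expected total squared error at least $(n-m)\rho$.*

*Suppose also that the points form $m$ nonempty blocks, with squared distances exactly $2\rho$ within blocks and larger between blocks. Then equality holds exactly when the prototypes are the block means and every point is assigned to the mean of its block. These means are distinct.*

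*Proof.* For a nonempty set $A$ with mean $\bar x$ and any $y$,

$$\sum_{x\in A}|x-y|^2=\frac1{|A|}\sum_{\{x,x'\}\subset A}|x-x'|^2+|A|\,|\bar x-y|^2\ge(|A|-1)\rho .$$

Summing over the parts of a deterministic assignment gives the bound. Equality holds exactly when there are $m$ nonempty parts, each inside one block and served by its mean. The parts are then the blocks. If two block means coincided, equality could be attained with an empty part, which is impossible. A randomized assignment is a mixture of deterministic ones, so the same conclusions apply. ∎

**Lemma 2** (Identical Messages). *In Settings I–III and for every $\mu$, each client's unique message consists of its points $p_\omega$, each with mass $1/M$ and variance $t^2(1-1/J)$. In particular, it does not depend on $T$.*

*Proof.* Two points in one cell have squared distance $2t^2$. In Settings II and III, points in different cells have squared distance at least $2b>2t^2$.

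In Setting I, the word determines $h$. Two cells in the same copy therefore have different letters at some position $i$. Each of their points has a coefficient of at least $1-t+t/J>1/2$ on its own letter at $i$, so the squared distance exceeds $1/2=2t^2$. Points in different copies have squared distance at least $2d$.

By Lemma 1, the cells uniquely minimize the squared error. They have equal masses, so they also have zero penalty. ∎

**Lemma 3** (Planted Solution). *For every $T$ and $\mu$, we have $0<F^\star\le(1-t)^2+b+4\eta$.*

*Proof.* Positivity holds because there are more than $K$ distinct points. In each complete copy, for every $j\in T$ and every choice of $(a_i)_{i\ne j}$, place a prototype at

$$\sum_{i\ne j}\Big(1+\frac tJ\mathbf 1[i\in T]\Big)e^\gamma_{i,a_i}.$$

This uses $K_0$ prototypes per copy. Assign $x_{\omega,j}$ to the prototype given by $j$ and its remaining letters. The squared distance is

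$$(1-t+t/J)^2+b+\theta^2\le(1-t)^2+b+2\eta^2 .$$

Fix a prototype and a client. Each of the client's $\kappa J$ values of $h$ determines exactly one missing letter $a_j$. The prototype therefore receives exactly $\kappa J$ of the client's points.

In the incomplete copy, serve each group by its mean. This prototype also receives $\kappa J$ points from each client. The group's variance is at most its mean squared distance to $\sum_{i\ge2}e^\gamma_{i,a_i}$, which is at most $1+b+\theta^2+t^2\le3$.

We have used $K$ prototypes, and every client is uniform over them, so the penalty vanishes. The incomplete copy contributes at most $3\eta$, and $2\eta^2\le\eta$. ∎

**Lemma 4** (Small Balls). *Let $z(\gamma,a,j)=u(\gamma,a)-\frac12e^\gamma_{j,a_j}$ for $j\in[d]$. For any vector $y$, at most $C(d+q)$ triples satisfy $|z(\gamma,a,j)-y|^2<5/4-3\eta$.*

*Proof.* Suppose one such triple $(\gamma,a^0,j^0)$ exists, and put $u=u(\gamma,a^0)$. Then $|y-u|<\sqrt{5/4}+1/2<2$. Call a coordinate *exceptional* if $y-u$ has absolute value greater than $\eta$ there. At most $B$ coordinates are exceptional.

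Let $z$ be any of the points in the ball and put $v=z-u$. Then $|v|^2<(\sqrt5+1/2)^2<8$, so $z$ lies in copy $\gamma$. Exactly one entry of $v$ equals $\pm1/2$, and all its other nonzero entries equal $\pm1$. Thus $v$ has at most eight nonzero entries. Its restriction to the exceptional coordinates has at most $(4B+1)^8$ possibilities.

Outside the exceptional coordinates, $v$ has at most one nonzero entry. Indeed, two such entries would give

$$|z-y|^2\ge(1-\eta)^2+(1/2-\eta)^2\ge5/4-3\eta .$$

If this entry is negative, it lies at a coordinate $(i,a_i^0)$, giving at most $2d$ choices of position and value. If it is positive and lies at $(i,s)$, then $v$ equals $-1$ at $(i,a_i^0)$, which must be exceptional. This gives at most $2Bq$ choices.

The vector $v$ determines the triple. The total is at most $(4B+1)^8(1+2d+2Bq)\le C(d+q)$. ∎

**Lemma 5** (Cost without Knowledge of $T$). *In Settings I and II, fix a list $P$ of at most $\lambda K$ prototypes. For a uniformly random $T$,*

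$$\mathbb E_T\,\mathrm{cost}(P)\ge5/4+b-10\eta .$$

*Proof.* Draw $T$, a uniform cell $\omega=(\gamma,a,h)$ of the complete copies, and a uniform $j\in T$. Write $N_0=\lfloor K/K_0\rfloor$, so that $K\le2N_0Jq^{d-1}$. The triple $(\gamma,a,j)$ is uniform over $N_0q^dd$ possibilities.

Apply Lemma 4 to the projections of the prototypes onto the $e$-coordinates. The probability that some projection has squared distance less than $5/4-3\eta$ from $z(\gamma,a,j)$ is at most

$$\frac{\lambda KC(d+q)}{N_0q^dd}\le2\lambda JC\Big(\frac1q+\frac1d\Big)\le\frac{2\eta}3 .$$

Next let $y$ be the projection of a prototype onto the $f$-coordinates. If $|\sqrt bf_\omega-y|^2<b-2\eta$, then $2\sqrt b\,y_\omega>2\eta+|y|^2$. This forces $y_\omega>\eta$ and $|y|<2$, so it occurs for at most $B$ cells. The complete copies contain at least $dK/2$ cells. The probability that it occurs for some prototype is therefore at most $2\lambda B/d\le\eta/3$.

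With probability at least $1-\eta$, the point $z(\gamma,a,j)+\sqrt bf_\omega$ thus has squared distance at least $\rho=5/4+b-5\eta$ from $P$. By (2), its distance from $x_{\omega,j}$ is $1/(2\sqrt J)=\eta/2$. Since $\rho<3/2$, on this event

$$\mathrm{dist}(x_{\omega,j},P)^2\ge(\sqrt\rho-\eta/2)^2\ge\rho-2\eta .$$

The complete copies carry mass at least $1-\eta$. The expected cost is at least $(1-\eta)^2(\rho-2\eta)\ge\rho-5\eta$. ∎

**Lemma 6** (The Reclustering Solution). *Let $q=dJ$, $\theta>0$ and $1\notin T$. Suppose the clients report the points $p_\omega$ with equal masses. For every $\mu$, the group means are the unique minimizer of $\widehat F$ up to order, and their cost is at least $(1+b+t^2)(1-\eta)^2$.*

*Proof.* Partition the $dM$ cells into $K'\le K$ nonempty parts, and serve each part by its mean. The $f$-coordinates contribute exactly $b(dM-K')$ to the total squared error.

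In the remaining coordinates, the points $u(\gamma,a)+\theta g_{G(\omega)}$ all occur with the same multiplicity. Distinct points have squared distance $2$ within a group and at least $2+2\theta^2$ between groups. A partition of the cells is a randomized assignment of these distinct points. By Lemma 1, only the partition into groups minimizes this contribution, and it also minimizes the first one. Every client has $\kappa$ cells in each group, so its penalty is zero. This proves uniqueness.

Let $y$ be a group mean and $x=x_{\omega,j}$ a data point. If they lie in different copies, then $|x-y|^2\ge d$. Otherwise, compare three distinct coordinates.

- At $(1,a_1)$, the entry of $x$ is $1$ and that of $y$ is at most $1/d$.
- At $f_\omega$, the entry of $x$ is $\sqrt b$ and that of $y$ is at most $\sqrt b/d$.
- At position $j\ne1$, the vector $y$ has an entry equal to $1$. The corresponding entry of $x$ is $0$ or $1-t+t/J$.

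Hence $|x-y|^2\ge(1+b)(1-1/d)^2+t^2(1-1/J)^2$, which implies the claim. ∎

### B.2 Comparison Lemmas

Consider an arbitrary instance and an optimal global list $P^\star$. Draw a client $n$ according to the weights and then $x\sim\mathcal D_n$. Draw a local label and a global label from the respective optimal assignments, and call the corresponding prototypes $p$ and $c$. Let $\mathcal G$ be the $\sigma$-field generated by the client and the local label. Then $p=\mathbb E[x\mid\mathcal G]$.

For random vectors, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ denote the $L^2$ norm and inner product. Put

$$L=\|x-p\|^2,\qquad A=\|x-c\|^2,\qquad H=F^\star-A\ge0 .$$

Thus $H$ is the total penalty in the global optimum.

**Lemma 7** (Composition). *We have $L\le F^\star$ and $\widehat F(P^\star)\le\|p-c\|^2+H$. Every list $P$ satisfies $F(P)\le L+\widehat F(P)$.*

*Proof.* A client may repeat each prototype of $P^\star$ exactly $\kappa$ times and split its mass evenly. This preserves both terms of (1), so local optimality gives $L\le F^\star$.

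For each client, the global label is a randomized assignment of $p$ with the same marginal law as before. This gives the second inequality.

Finally, compose the local assignment with an optimal assignment of the local prototypes to $P$, using fresh randomness. The label marginals are those in $\widehat F(P)$. The squared errors add because $\mathbb E[x-p\mid\mathcal G]=0$. ∎

**Lemma 8** (Competing Summaries). *Suppose a random vector $y$, defined jointly with $(n,x)$, takes at most $m$ values. If $\mu=0$ and $m\le M$, then $L\le\|x-y\|^2$. If $\mu<\infty$ and $m<M$, then*

$$L\le\|x-y\|^2+\mu\log\frac M{M-m}.$$

*Proof.* The conditional law of $y$ given $(n,x)$ is a feasible local assignment, which proves the first claim. For the second, a value with probability $\pi$ on a client is split evenly among $\lceil(M-m)\pi\rceil$ identical prototypes. At most $M$ prototypes are used, each of mass at most $1/(M-m)$. The KL divergence from uniform is therefore at most $\log(M/(M-m))$. ∎

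### B.3 Main Results

**Proof of Theorem 1.** For (a), Lemma 7 gives

$$F(\widehat P)\le L+\|p-c\|^2+H\le3L+2A+H\le5F^\star .$$

For (b), use Setting I. Since $q\le d^2\kappa$, the hypothesis ensures $K\ge q^d$. By Lemma 2, the law of the server's output does not depend on $T$. Averaging Lemma 5 over that law shows that some $T$ has $\mathbb E\,\mathrm{cost}(P)\ge5/4-10\eta$. Lemma 3 gives $F^\star\le1/4+4\eta$. The ratio is at least $5-O(\eta)$. Take $\eta$ of order $\delta$ with a sufficiently small constant, which gives $d=O(\lambda\delta^{-21})$. ∎

**Proof of Theorem 2.** For (a), put $w=c-\mathbb E[c\mid\mathcal G]$. Since $x-p$ is orthogonal to every $\mathcal G$-measurable vector,

$$A=L+\|p-c\|^2-2\langle x-p,w\rangle .$$

Lemma 7 then gives

$$F(\widehat P)\le F^\star+2\langle x-p,w\rangle. \tag{3}$$

We may assume $w\ne0$. Define

$$s_1=\frac{\langle x-p,w\rangle}{\|w\|},\qquad s_2=\frac{\langle c-x,w\rangle}{\|w\|}.$$

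Then $s_1+s_2=\|w\|$ and $s_1^2\le L$.

Conditionally on $\mathcal G$, draw copies $c_1,\dots,c_{\ell-1}$ of $c$, independent of each other and of $(x,c)$. Put $w'=c-\frac1{\ell-1}\sum_ic_i$. Conditional independence gives

$$\langle c-x,w'\rangle=s_2\|w\|,\qquad\|w'\|^2=\frac\ell{\ell-1}\|w\|^2 .$$

For each real $\tau$, the vector $c+\tau w'$ takes at most $K^\ell$ values. Apply Lemma 8 and minimize over $\tau$ to obtain $L\le A-\frac{\ell-1}\ell s_2^2+\Delta$. Consequently,

$$s_1^2+\frac{\ell-1}\ell s_2^2\le F^\star+\Delta. \tag{4}$$

The last term of (3) equals $2s_1^2+2s_1s_2$. With $r=\sqrt{\ell/(\ell-1)}$, this is the quadratic form of the matrix $\left(\begin{smallmatrix}2&r\\r&0\end{smallmatrix}\right)$ at $(s_1,s_2/r)$. Its largest eigenvalue is

$$1+\sqrt{1+r^2}=1+\sqrt{2+1/(\ell-1)}<3 .$$

Combining (3) and (4) proves (a).

For (b), use Setting III with $1\notin T$. Here $q\le d^2$, so $K\ge q^d$ for every $\kappa$. Lemmas 2, 3 and 6 give

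$$\frac{\mathrm{cost}(\widehat P)}{F^\star}\ge\frac{2(1-\eta)^2}{2-\sqrt2+5\eta}=2+\sqrt2-O(\eta).$$

For $\lambda K$ outputs and $\mu=0$, index the vectors $g$ by refined groups, defined with $h\bmod\lambda J$ in place of $h\bmod J$. Since $\lambda J$ divides $q$, there are $\lambda K$ refined groups, each with $d/\lambda$ words. Lemmas 2 and 3 are unchanged. The proof of Lemma 6 applies to the refined groups, with $1/d$ replaced by $\lambda/d\le\eta$. ∎

**Proof of Theorem 3.** For (a), we have $\mu=0$, so $A=F^\star$ and $S_1\le\|p-c\|^2\le4F^\star$. The chosen index $i$ therefore satisfies

$$S_i-S_{i+1}\le\frac{4F^\star}{\ell-1},\qquad Z\le\big(\sqrt{S_i}+\sqrt{S_1}\big)^2\le16F^\star .$$

We first show that the denoised prototypes are close to the optimal ones:

$$\|c-\bar p\|\le\Big(\sqrt2+\frac2{\sqrt{\ell-1}}\Big)\sqrt{F^\star}. \tag{5}$$

Put $w=c-\bar p$, which we may assume is nonzero. Let $s_1,s_2,s_3$ be the inner products of $w/\|w\|$ with $x-p$, $c-x$ and $p-\bar p$, respectively. They sum to $\|w\|$.

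For each real $\tau$, the vector $\bar p+\tau w$ takes at most $K^{i+1}\le M$ values. Using it as a clustering of $p$ and minimizing over $\tau$ gives $S_{i+1}\le S_i-s_3^2$. Using it in Lemma 8 and minimizing over $\tau$ gives $s_1^2\le L\le F^\star-s_2^2$. Hence $s_1+s_2\le\sqrt{2F^\star}$ and $s_3\le2\sqrt{F^\star/(\ell-1)}$, which proves (5).

We now analyze the samples. For each global label $k$ of probability $\pi_k>0$, let $c_k$ be its optimal prototype, and put

$$\sigma_k^2=\mathbb E\big[|\bar p-c_k|^2\,\big|\,k\big],\qquad R_k=\mathrm{dist}(c_k,\widehat P).$$

Then $\sum_k\pi_k\sigma_k^2=\|c-\bar p\|^2$. Since $c_k$ is the mean of its assigned data, every list $P$ satisfies

$$\mathrm{cost}(P)\le F^\star+\sum_k\pi_k\,\mathrm{dist}(c_k,P)^2. \tag{6}$$

We claim that the output satisfies

$$\pi_k\,\mathbb E\,\mathrm{dist}(c_k,P)^2\le(1+2\epsilon)^2\pi_k\sigma_k^2+\frac{18Z}{\Lambda\epsilon^3}. \tag{7}$$

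If $R_k\le(1+2\epsilon)\sigma_k$, this holds because $P$ contains $\widehat P$. Otherwise, consider the closed ball of radius $(1+\epsilon)\sigma_k$ around $c_k$. By Markov's inequality, $\bar p$ lies in it with probability at least $\pi_k(1-(1+\epsilon)^{-2})\ge\pi_k\epsilon/2$. Every point of the ball has distance at least $R_k-(1+\epsilon)\sigma_k\ge\epsilon R_k/3$ from $\widehat P$.

Thus $Z>0$, and each sample lands in the ball with probability at least $\epsilon^3\pi_kR_k^2/(18Z)$. It follows that

$$\pi_k\,\mathbb E\,\mathrm{dist}(c_k,P)^2\le(1+\epsilon)^2\pi_k\sigma_k^2+\pi_kR_k^2\exp\Big(-\frac{\Lambda\epsilon^3\pi_kR_k^2}{18Z}\Big).$$

The inequality $se^{-s}\le1$ gives (7). The last terms of (7) sum to at most $288KF^\star/(\Lambda\epsilon^3)\le\epsilon F^\star$. Together with (5) and (6), this proves (a).

For (b), use Setting II, where $q\le d^2$ for every $\kappa$. As in Theorem 1(b), Lemmas 2, 3 and 5 give some $T$ with

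$$\frac{\mathbb E\,\mathrm{cost}(P)}{F^\star}\ge\frac{3/2-9\eta}{1/2+5\eta}=3-O(\eta).$$

Choosing $\eta$ of order $\delta$ as before proves (b). ∎

**Proof of Corollary 1.** The proof of Lemma 7 applies to the reported assignments, now with $L\le\alpha F^\star$. Hence

$$F(P)\le L+\beta\big((\sqrt L+\sqrt A)^2+H\big)\le\big(\alpha+\beta(1+\sqrt\alpha)^2\big)F^\star .$$

For tightness, take $\kappa=1$, $q=dJ$, $b=0$, $\theta=\eta$, $1\notin T$ and $t=\sqrt\alpha/(1+\sqrt\alpha)$. The distance calculation in Lemma 2 shows that all squared distances within a client are at least $2(1-t)^2$. By Lemma 1, its optimum is at least $(1-t)^2(1-1/J)$. The cells have objective $t^2(1-1/J)$, so they form an $\alpha$-approximate solution.

By Lemma 6, the group means minimize $\widehat F$. Their value is $1-1/d$. Translate all of them by a vector orthogonal to the data, of squared length $(\beta-1)(1-1/d)$. The resulting list is $\beta$-approximate, and its true cost is at least

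$$(1+t^2)(1-\eta)^2+(\beta-1)(1-1/d).$$

Lemma 3 gives $F^\star\le(1-t)^2+4\eta$. As $\eta\to0$, the ratio of these bounds tends to $(\beta+t^2)/(1-t)^2=\alpha+\beta(1+\sqrt\alpha)^2$. ∎
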